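# Fair Representation for Verification: The Price of Hiding a Sensitive Attribute from One Record and from Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by gender-blind face recognition, we study the cost of a fair representation for *verification*, the task of deciding whether two records come from the same person. Suppose there are two equally large groups and the group can be read from a record. One expects that hiding it doubles the false accept rate. We prove that a factor of four always suffices and is in general necessary. For high-dimensional Gaussian records the factor is two if the groups have the same correlation spectrum, and tends to four otherwise, over all nonlinear encoders. For arbitrary populations with $m$ groups and verification error $\beta\to0$, the best $\alpha$-fair representation has worst-case error $(1+o(1))(1-\alpha)^2(m-1)^{2/3}\beta^{1/3}$. Hiding the group from *two* records of a person can cost everything. In some populations a perfectly fair and nearly perfectly discriminative representation exists, yet two encoded records reveal the group under every discriminative representation.

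**Index Terms:** Fair Representation, Group Fairness, Face Verification

## 1 Introduction

Face representations are shared with users whom the data owner may not trust, and they expose attributes such as gender. Many methods try to remove the attribute while keeping the ability to recognize people [1]–[4].

Shen, Wong, and Kankanhalli [1] prove that a fair and discriminative representation approximately satisfies seven group fairness notions on unknown tasks. Their theory concerns predictions from one record. Their main application, a gender-blind face representation, is also evaluated on tasks that *compare* records, and there it loses accuracy. At false accept rate $10^{-3}$, the true accept rate drops from 94.4% to 86.8%. A shortlist of ten is needed to match the baseline's top-1 identification accuracy.

This work asks how much loss is necessary, and whether the fairness guarantees extend to such tasks. The usual trade-off bounds [1], [5] do not answer this. They are driven by a difference in base rates, and verification has none.

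A natural guess is that hiding a balanced binary attribute doubles the false accept rate, because impostors from the other group can no longer be dismissed. This guess misses a second loss. The verifier also no longer knows *which comparison rule to apply*, so it must try both. An encoder could avoid the second loss by making one rule serve both groups. We show that in general it cannot, even when the groups are equally easy to recognize.

Our contributions are the following.

- For $m$ equally large groups that can be read from a record, perfect fairness multiplies the false accept rate by a factor between $m$ and $m^2$. In the Gaussian model the factor is $m$ for identical spectra and tends to $m^2$ for pairwise distinct spectra.
- For approximate fairness we find the optimal factor for all group sizes. Without any assumption on the population we prove a cube-root law with the sharp constant. The encoders need no identity labels.
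- A verifier's seven fairness notions are governed by the fairness of *pairs* of records. In some populations, discriminativeness forces pairs to be almost maximally unfair.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 treat perfect and approximate fairness. Section 6 proves the impossibility results, Section 7 discusses the findings, and Section 8 concludes.

## 2 Related Work

**Limits of Fair Representation.** Zhao and Gordon [5] and Shen et al. [1] lower bound the cost of fairness through base rates. Lechner et al. [6] and Matsui Smola and Smola [7] prove impossibility results under distribution shift or unequal base rates. These works consider predictions from one record. Our lower bounds hold with equal base rates and no shift.

**Attribute Removal in Biometrics.** Existing methods [2]–[4], [8] measure the cost of removal empirically. Osorio-Roig et al. [9] recover gender by comparing one protected template with a labeled database. They also point out that the separability of identity from gender had no theoretical justification. Their attack fails against a perfectly fair template, whereas the leakage in Section 6 persists. Willems et al. [10] determine identification capacity without a fairness constraint. To our knowledge, no sharp bounds on the cost of fairness for verification were known.

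**Perfect Privacy and Local Simulation.** The encoders behind our upper bounds are known. The first is the product coupling associated with the functional representation lemma [11]; see also Strack and Yang [12], who characterize maximal private signals. The second uses extreme posteriors, as do Rassouli and Gündüz [13]. Our contribution is their analysis on pairs and the matching lower bounds.

The lower bounds use the fact that local processing contracts the singular values of a joint distribution [14], [15]. Maximal correlation, a special case, is a standard obstruction to simulating a given source from another [16]. We must rule out even a small overlap between the outputs of two sources. For this we give an explicit factorization of the Gaussian likelihood ratio, in the spirit of Lozanovskii's factorization [17]. The population in Section 5.1 borrows the symmetric matrix of Blom's key distribution scheme [18].

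## 3 Preliminary

### 3.1 Problem Formulation

**Notation.** A *population* consists of a random identity $U$, a sensitive attribute $S\in[m]$ determined by $U$, and records $X,X'$ that are i.i.d. given $U$. All spaces are standard Borel, $m\ge2$, and $r_s=P(S=s)>0$. The population is *balanced* if all $r_s=1/m$. It is *separated* if $S$ is a function of $X$.

An *encoder* is a randomized map from a record $X$ to a representation $Z$. It is not given $S$, and it uses independent randomness for each record.

We write $\mathcal X_s,\mathcal Z_s,\mathcal G_s$ for the laws of $X$, $Z$, and $(Z,Z')$ given $S=s$, and $\mathcal X,\mathcal Z,\mathcal G$ for the unconditional laws. A *genuine* pair has law $\mathcal G$. An *impostor* pair consists of independent draws and has law $\mathcal Z^{\otimes2}$. The minimum of two measures is denoted by $\wedge$.

A *verifier* accepts $(z,z')$ with probability $h(z,z')$. Its true and false accept rates are
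$$\mathrm{TAR}(h)=\int h\,d\mathcal G,\qquad \mathrm{FAR}(h)=\int h\,d\mathcal Z^{\otimes2}.$$

**Problem Statement.** The data owner knows the population and chooses a fair encoder. We compare the best verifier on $Z$ with the best verifier on the raw record $X$.

### 3.2 Fairness and Discriminativeness

We use the definitions of [1], with "genuine or impostor" as the target.

**Definition 1.** $Z$ is *$\alpha$-fair* if $d_{TV}(\mathcal Z_s,\mathcal Z_t)\le\alpha$ for all $s,t$. Its *discriminativeness coefficient* is
$$\beta(Z)=1-d_{TV}(\mathcal G,\mathcal Z^{\otimes2})=\min_h\,\{1-\mathrm{TAR}(h)+\mathrm{FAR}(h)\}.$$

We also use the operating curve $F_Z(u)=\min\{\mathrm{FAR}(h):\mathrm{TAR}(h)\ge u\}$. The infima of $\beta(Z)$ and $F_Z(u)$ over $\alpha$-fair representations are denoted by $\beta^*_\alpha$ and $F^*_\alpha(u)$.

### 3.3 Group Fairness of a Verifier

**Definition 2.** The *pair fairness coefficient* is $\alpha_2(Z)=\max_{s,t}d_{TV}(\mathcal G_s,\mathcal G_t)$.

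Let $m=2$, let $S$ be the group of the first record, and let $Y$ indicate a genuine pair, independently of $S$. The seven notions of [1] are the following.

- SP, DOpp, and DR are the gaps in acceptance rate overall, given $Y=1$, and given $Y=0$.
- DPC and DNC are the contributions of $Y=1$ and $Y=0$ to the total variation distance between the groups' laws of $(Y,h)$.
- DOdds is the mean of DOpp and DR, and DC is the mean of DPC and DNC.

**Proposition 1.** *For every verifier, all seven notions are at most $\alpha_2(Z)$. Some verifier has $\mathrm{DOpp}=\alpha_2(Z)$.*

*Proof.* Given $Y=1$, the two groups' laws of the pair are at distance $\alpha_2$. This gives the second claim. Given $Y=0$, they are at distance $d_{TV}(\mathcal Z_1,\mathcal Z_2)\le\alpha_2$. Since $Y\perp S$, the laws of $(Y,Z,Z')$ are also within $\alpha_2$. Data processing gives the first claim. ∎

### 3.4 Kernels Under Encoding

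Fix an encoder and let $p_s=d\mathcal Z_s/d\mathcal Z$, so that $\sum_sr_sp_s=1$. Integrals without a stated measure are against $\mathcal Z$ or $\mathcal Z^{\otimes2}$.

Let $K(x,x')$ be a kernel on the records of group $s$. Let $\bar K(z,z')$ be its conditional expectation given the encodings of two *independent* records of that group. The encoder maps the measure $K\cdot\mathcal X_s^{\otimes2}$ to the measure with density $\bar K\,(p_s\otimes p_s)$. Put
$$\hat K=\bar K\sqrt{p_s\otimes p_s}.$$
We view $K$ and $\hat K$ as integral operators on $L^2(\mathcal X_s)$ and $L^2(\mathcal Z)$. The Schatten norm $\|\cdot\|_q$ is the $\ell_q$ norm of the singular values.

**Lemma 1.** *Let $K$ and $L$ be symmetric square-integrable kernels of groups $s$ and $t$. For $a\in[0,1]$,*
$$\|\hat K\|_{1/a}\le\|K\|_{1/a},\qquad \Big|\int\hat K\hat L\Big|\le\|K\|_{1/a}\|L\|_{1/(1-a)}.$$

*Proof.* By Jensen's inequality, $(Vf)(z)=\sqrt{p_s(z)}\,E[f(X)\mid Z=z,S=s]$ defines a contraction from $L^2(\mathcal X_s)$ to $L^2(\mathcal Z)$. Since $\hat K=VKV^*$, the first claim follows. The integral is the trace of the product of the two operators, so the second claim is Hölder's inequality for Schatten norms [19]. ∎

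## 4 The Price of Perfect Fairness

### 4.1 General Bounds

**Theorem 1.** *In a balanced separated population, for every $u$,*
$$m\,F_X(u)\le F_0^*(u)\le m^2F_X(u).$$

*Proof.* Let $Z$ be 0-fair and let $h$ be a verifier on $Z$. On raw records, reject if the groups differ, and otherwise encode and apply $h$. This keeps the TAR and divides the FAR by $m$, which proves the lower bound.

For the upper bound, the *decoy encoder* outputs a list $(X_1,\dots,X_m)$. It sets $X_S=X$ and draws each other $X_t$ independently from $\mathcal X_t$. The list has law $\bigotimes_t\mathcal X_t$ in every group, so it is 0-fair. Given a verifier $h$ on raw records, define
$$h'(z,z')=\max_{x\in z,\ x'\in z'}h(x,x').\tag{1}$$
The lists contain the true records, so $\mathrm{TAR}(h')\ge\mathrm{TAR}(h)$. Bounding the maximum by the sum gives $\mathrm{FAR}(h')\le\int h\,d\mu^{\otimes2}$, where $\mu=\sum_t\mathcal X_t=m\mathcal X$. ∎

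### 4.2 Results on Gaussian Populations

We now determine which end of Theorem 1 is correct in the standard Gaussian model of verification [20].

Each group has a *spectrum* $\Sigma_s$, a finite nonempty multiset in $(0,1)$. A record of group $s$ consists of the label $s$ and $n$ coordinates for each $\rho\in\Sigma_s$. Such a coordinate equals $\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi'$, where $\xi$ belongs to the identity and $\xi'$ is fresh noise. All these variables are independent standard normals, and the population is balanced. Constants below may depend on the spectra, but not on $n$ or the encoder.

**Theorem 2.** *Consider a Gaussian population.*

*(i) If all spectra are equal, then $F_0^*(u)=mF_X(u)$ for all $n$ and $u$.*

*(ii) If the spectra are pairwise distinct, there is $c>0$ such that $F_0^*(u)\ge m^2F_X(u-e^{-cn})$ for all large $n$ and all $u$. For every fixed $u\in(0,1)$ with $mu\notin\mathbb Z$,*
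$$\lim_{n\to\infty}F_0^*(u)/F_X(u)=m^2.$$

Let $\ell_\rho(x,y)$ be the likelihood ratio of a $\rho$-correlated standard normal pair to an independent one. By Mehler's formula, its eigenvalues on Gaussian $L^2$ are $1,\rho,\rho^2,\dots$. A genuine raw pair of group $s$ has density $\ell_s=\prod\ell_\rho$ with respect to $\mathcal X_s^{\otimes2}$, where the product is over coordinates. Its mutual information is $nI_s$, where
$$I_s=-\tfrac12\sum_{\rho\in\Sigma_s}\log(1-\rho^2).$$

The difficult case is $I_s=I_t$, as for the spectra $\{\sqrt3/2\}$ and $\{1/\sqrt2,1/\sqrt2\}$. The next lemma provides finer invariants.

**Lemma 2 (Factorization).** *For $\rho,a\in(0,1)$ there are positive symmetric kernels $k_{\rho,a}$, whose logarithms are quadratic polynomials, such that*
$$\ell_\rho(x,y)=k_{\rho,a}(x,y)\,k_{\rho,1-a}(x,y),\qquad \|k_{\rho,a}\|_{1/a}=1.$$
*Let $\psi_a(\rho)$ be the mean of $\log k_{\rho,a}$ on a $\rho$-correlated pair. Then $\psi_{1-1/\nu}(\rho)\sim\rho^\nu/\nu$ as $\nu\to\infty$.*

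*Proof.* Let $\varphi$ be the standard normal density, $x_\pm=(x\pm y)/\sqrt2$, and $\chi_\theta=(1-\theta)/(1+\theta)$. The kernel
$$M_\theta(x,y)=\ell_\theta(x,y)\sqrt{\varphi(x)\varphi(y)}=\frac{\exp\big(-\tfrac14(\chi_\theta x_+^2+x_-^2/\chi_\theta)\big)}{\sqrt{2\pi(1-\theta^2)}}$$
has eigenvalues $\theta^j$, $j\ge0$, on $L^2(dx)$.

There is a unique $\zeta\in(0,1)$ for which $\theta=\zeta^a$ and $\tau=\zeta^{1-a}$ satisfy $\chi_\theta\chi_\tau=\chi_\rho$, because the left side decreases from 1 to 0. The same $\zeta$ serves $a$ and $1-a$. Put $\sigma^2=(1+\zeta)/(1-\zeta)$ and
$$k_{\rho,a}(x,y)=\frac{(1-\zeta)^a\,\sigma M_\theta(\sigma x,\sigma y)}{\sqrt{\varphi(x)\varphi(y)}}.$$
Dilation is unitary, so this kernel has eigenvalues $((1-\zeta)\zeta^j)^a$ on Gaussian $L^2$. Hence $\|k_{\rho,a}\|_{1/a}=1$.

The equation for $\zeta$ says that $\rho=(\theta+\tau)/(1+\zeta)$. It gives
$$\sigma^2(\chi_\theta+\chi_\tau)=\frac2{1+\rho},\qquad 1-\rho^2=\frac{(1-\theta^2)(1-\tau^2)}{(1+\zeta)^2}.\tag{2}$$
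Therefore
$$k_{\rho,a}\,k_{\rho,1-a}\,\varphi(x)\varphi(y)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{x_+^2}{2(1+\rho)}-\frac{x_-^2}{2(1-\rho)}\Big),$$
which is the density of a $\rho$-correlated pair.

For such a pair $Ex_\pm^2=1\pm\rho$. By (2), the quadratic terms of $\log k_{\rho,a}$ cancel in expectation, leaving
$$\psi_a(\rho)=a\log(1-\zeta)+\tfrac12\log\frac{1+\zeta}{1-\zeta}-\tfrac12\log(1-\theta^2).$$
For $a=1-1/\nu$ we have $\zeta=\tau^\nu$ and $\theta=\tau^{\nu-1}$. Also $0\le\rho-\tau\le\theta\le\rho^{\nu-1}$, so $\zeta\sim\rho^\nu$. Expanding the logarithms gives $\psi_a(\rho)=\zeta/\nu+O(\rho^{2\nu-2})$. ∎

Put $\Psi_s(a)=\sum_{\rho\in\Sigma_s}\psi_a(\rho)$, so that $\Psi_s(a)+\Psi_s(1-a)=I_s$. Define
$$J_{st}=\inf_{0<a<1}\{\Psi_s(1-a)+\Psi_t(a)\}.$$
This exponent limits how well a verifier can do on the part that two genuine laws have in common.

**Lemma 3 (Overlap).** *If $\Sigma_s\ne\Sigma_t$, then $J_{st}<\max(I_s,I_t)$. For each $J>J_{st}$ there is $c>0$ such that every encoder, fair or not, and every verifier satisfy*
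$$\int h\,d(\mathcal G_s\wedge\mathcal G_t)\le\frac m2\sqrt{e^{nJ}\,\mathrm{FAR}(h)}+2e^{-cn}.$$

*Proof.* The values inside the infimum at $a$ and $1-a$ sum to $I_s+I_t$. So $J_{st}\ge\max(I_s,I_t)$ would force $I_s=I_t$ and $\Psi_s(a)=\Psi_t(a)$ for all $a$. Cancel the common elements of the two spectra. By Lemma 2, the largest remaining element dominates as $a\to1$. It occurs on one side only, which is a contradiction.

For the second claim, choose $a$ and $\varepsilon>0$ with $\Psi_s(1-a)+\Psi_t(a)+2\varepsilon\le J$. Let $K_{s,a}=\prod k_{\rho,a}$, over the coordinates of group $s$. Schatten norms multiply under tensor products, so $\|K_{s,a}\|_{1/a}=1$. Define
$$K=e^{n(\Psi_s(1-a)+\varepsilon)}K_{s,a},\qquad L=e^{n(\Psi_t(a)+\varepsilon)}K_{t,1-a}.$$
Lemma 1 gives $\int\hat K\hat L\le e^{nJ}$.

On a genuine pair of group $s$, $\log K_{s,1-a}$ is a sum of $n$ i.i.d. Gaussian quadratic polynomials with mean $\Psi_s(1-a)$. By Chernoff's bound, $\ell_s=K_{s,a}K_{s,1-a}\le K$ outside an event of genuine probability at most $e^{-cn}$. The same holds for $\ell_t\le L$.

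Up to a measure of mass $2e^{-cn}$, the density of $\mathcal G_s\wedge\mathcal G_t$ is therefore at most
$$\min\{\bar K(p_s\otimes p_s),\ \bar L(p_t\otimes p_t)\}\le\sqrt{\hat K\hat L}\;(p_sp_t\otimes p_sp_t)^{1/4}\le\frac m2\sqrt{\hat K\hat L}.$$
The last step uses $p_s+p_t\le m$. Multiply by $h$, integrate, and apply Cauchy–Schwarz. ∎

*Proof of Theorem 2.* (i) Deleting the label is 0-fair. Given a raw verifier $h$, use $\frac1m\sum_sh((s,\cdot),(s,\cdot))$. It has the same TAR and at most $m$ times the FAR. Theorem 1 gives the reverse inequality.

(ii) Let $Z$ be 0-fair. Append a list $(X_1,\dots,X_m)$ in which $X_S=X$ and each other $X_t$ is drawn independently from the law of $X$ given $Z$ and $S=t$. The enlarged representation is still 0-fair and contains $Z$, so it suffices to treat it. Now $p_s=1$, and $\mathcal G_s$ has density $\bar\ell_s=\ell_s(x_s,x_s')$.

Fix $s\ne t$ with $I_s\ge I_t$, and choose $J_{st}<J<R<I_s$. The verifier $\mathbf 1[\bar\ell_s\ge e^{nR}]$ has FAR at most $e^{-nR}$ by Markov's inequality. It rejects an exponentially small part of $\mathcal G_s$ by Chernoff's bound. Lemma 3 thus shows that $\int\min(\bar\ell_s,\bar\ell_t)$ is exponentially small. Hence, for some $c>0$ and all large $n$,
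$$\sum_{s<t}\int\min(\bar\ell_s,\bar\ell_t)\le e^{-cn}.\tag{3}$$

Take any verifier $h$. Write $h=\sum_sh_s$, where $h_s$ is the restriction of $h$ to the pairs for which $s$ is the first index maximizing $\bar\ell_s$. Since $\sum_s\bar\ell_s\le\max_s\bar\ell_s+\sum_{s<t}\min(\bar\ell_s,\bar\ell_t)$, (3) gives
$$\mathrm{TAR}(h)\le\frac1m\sum_s\int h_s\bar\ell_s+e^{-cn}.$$
On raw records, reject if the labels differ. If both equal $s$, encode and apply $h_s$. This verifier has TAR $\frac1m\sum_s\int h_s\bar\ell_s$ and FAR $m^{-2}\sum_s\int h_s=\mathrm{FAR}(h)/m^2$. The stated inequality follows.

For the limit, let $\lambda(v)$ be the upper $v$-quantile of the raw likelihood ratio $m\ell_S$ on genuine pairs. The Neyman–Pearson lemma gives $F_X(u)=\int_0^udv/\lambda(v)$. If $mv\notin\mathbb Z$, the law of large numbers shows that $n^{-1}\log\lambda(v)$ tends to the $\lceil mv\rceil$-th largest of $I_1,\dots,I_m$. So $\lambda(u')/\lambda(u)=e^{o(n)}$ for a fixed $u'$ slightly below $u$, and
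$$\frac{F_X(u)-F_X(u-e^{-cn})}{F_X(u)}\le\frac{e^{-cn}/\lambda(u)}{(u-u')/\lambda(u')}\to0.$$
Together with Theorem 1, this proves the limit. ∎

## 5 The Price of Approximate Fairness

We now allow any $\alpha$ and any group sizes. One family of populations gives both lower bounds in this section.

### 5.1 A Hard Population

Fix integers $q_1,\dots,q_m,D\ge2$ and put $D_s=D^s$. An identity of group $s$ carries a uniformly random symmetric $D_s\times D_s$ matrix with entries in $[q_s]$. A record is $(s,i,b)$, where $i$ is a uniform index and $b$ is row $i$ of the matrix. For two records of group $s$, let
$$A_s=\mathbf 1[b_{i'}=b'_i].$$
Genuine pairs always pass this test. Independent records of the group pass with probability $1/q_s$. Hence
$$\beta(X)\le F_X(1)\le\sum_sr_s^2/q_s.\tag{4}$$

The next lemma shows that no encoder can make the tests of different groups coincide.

**Lemma 4.** *Let $\kappa_s=1-\alpha+\alpha r_s$ and $0<\lambda\le\min_sr_sq_s$. Every verifier on an $\alpha$-fair representation satisfies*
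$$\mathrm{FAR}(h)+\frac{1-\mathrm{TAR}(h)+1/D}{\lambda}\ \ge\ \sum_s\frac{\kappa_s^2}{q_s}-\sum_{s<t}\frac1{q_sq_t}-\frac{m^2}D.$$

*Proof.* We first bound the kernel $B_s=A_s-1/q_s$. For $f\in L^2(\mathcal X_s)$, let $f_{ij}(y)=E[f\mid i,\,b_j=y]-E[f\mid i]$. With $y$ uniform in $[q_s]$,
$$\langle f,B_sf\rangle=\frac1{q_sD_s^2}\sum_{i,j}E_y\big[f_{ij}(y)f_{ji}(y)\big].$$
The entries of a row are independent, so Bessel's inequality gives $\sum_{i,j}\|f_{ij}\|^2\le D_s\|f\|^2$. The quadratic form depends only on the $f_{ij}$, so its rank is at most $q_sD_s^2$. Thus
$$\|B_s\|_\infty\le\frac1{q_sD_s},\qquad\|B_s\|_1\le D_s.\tag{5}$$

Let $g_s=\min(1,p_s)$ and $v_s=\bar A_s\,(g_s\otimes g_s)\in[0,1]$. We have $g_s\le\sqrt{p_s}$. By concavity $g_s\ge\sum_tr_t\min(p_s,p_t)$, so fairness gives $\int g_s\ge\kappa_s$.

On the event $i\ne i'$, the genuine raw law of group $s$ agrees with the probability measure $q_sA_s\cdot\mathcal X_s^{\otimes2}$. The two are therefore within $1/D$ in total variation, and
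$$1-\mathrm{TAR}(h)+\frac1D\ge\sum_sr_sq_s\int(1-h)\bar A_s(p_s\otimes p_s)\ge\lambda\int(1-h)\sum_sv_s.$$
So the left side of the lemma is at least
$$\int\min\Big(1,\sum_sv_s\Big)\ge\int\Big(1-\prod_s(1-v_s)\Big)\ge\sum_s\int v_s-\sum_{s<t}\int v_sv_t.$$

The function $f=g_s/\sqrt{p_s}$, set to zero where $p_s=0$, has norm at most 1. By Lemma 1 and (5),
$$\int v_s=\frac1{q_s}\Big(\int g_s\Big)^2+\langle f,\hat B_sf\rangle\ge\frac{\kappa_s^2}{q_s}-\frac1D.$$
For $s<t$, expand $A_s=1/q_s+B_s$ and $A_t=1/q_t+B_t$. The constant kernel 1 has all Schatten norms equal to 1, so
$$\int v_sv_t\le\int\hat A_s\hat A_t\le\frac1{q_sq_t}+\frac{\|B_t\|_\infty}{q_s}+\frac{\|B_s\|_\infty}{q_t}+\|B_s\|_1\|B_t\|_\infty\le\frac1{q_sq_t}+\frac1D.$$
Summing these bounds proves the lemma. ∎

### 5.2 Results on Separated Populations

**Theorem 3.** *Let $\Lambda=\alpha+(1-\alpha)/\min_sr_s$. Every separated population has an $\alpha$-fair encoder, depending only on the law of $(X,S)$, such that*
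$$F_Z(u)\le\Lambda^2F_X(u)\quad\text{for all }u.$$
*For every $\alpha$ and all group sizes, the factor $\Lambda^2$ is the best possible.*

*Proof.* Output the one-element list $(X)$ with probability $\alpha$, and the decoy list otherwise. This is $\alpha$-fair. The analysis of the verifier (1) now holds with $\mu=\alpha\mathcal X+(1-\alpha)\sum_t\mathcal X_t\le\Lambda\mathcal X$.

For tightness, let $s$ be a smallest group. Take $q_s=q$ and $q_t=q^2$ for $t\ne s$, with $D=q^2$ and $q$ large. By (4) and Lemma 4 with $\lambda=1$,
$$0<F_X(1)\le\frac{r_s^2}q+\frac1{q^2},\qquad F^*_\alpha(1)\ge\frac{\kappa_s^2}q-O(q^{-2}).$$
Let $q\to\infty$ and note that $\kappa_s/r_s=\Lambda$. ∎

In the balanced case, tightness does not rely on one group being harder to recognize. Taking every $q_s=q$ gives $F_X(1)\le1/(mq)$ and $F_\alpha^*(1)\ge\Lambda^2/(mq)-O(q^{-2})$.

### 5.3 Results on Arbitrary Populations

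The factor in Theorem 3 grows without bound for small groups, and its encoder must read $S$ from the record. The next result has neither limitation.

**Theorem 4 (Cube-Root Law).** *Let $0\le\alpha<1$. Every population has an $\alpha$-fair encoder, depending only on the law of $(X,S)$, such that*
$$\beta(Z)\le(1-\alpha)^2(m-1)^{2/3}\beta(X)^{1/3}+2m\sqrt{\beta(X)}.$$
*The leading term is sharp. Over populations with $m$ groups,*
$$\lim_{\beta\to0}\ \beta^{-1/3}\sup\{\beta_\alpha^*:\beta(X)\le\beta\}=(1-\alpha)^2(m-1)^{2/3}.$$

*Proof.* We use the following result on moment sets [21]. On a standard Borel space, consider the probability measures that give prescribed integrals to $k$ bounded measurable functions. Each of them is a mixture of such measures supported on at most $k+1$ points.

Apply this to $\mathcal X$ and the functions $\eta_s(x)=P(S=s\mid X=x)$, $s<m$. We obtain a random measure $Z$ on at most $m$ points, with mean $\mathcal X$ and $\int\eta_s\,dZ=r_s$ for all $s$. Draw $X$ from $Z$, and take the conditional law of $Z$ given $X$ as the encoder. Then $P(S=s\mid Z)=r_s$, so it is 0-fair. The final encoder outputs a flagged point mass at $X$ with probability $\alpha$, and this $Z$ otherwise. It is $\alpha$-fair.

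Let $\ell\in[0,\infty]$ be the likelihood ratio of genuine to impostor raw pairs, with value $\infty$ on the singular part. Put $L=\max(1,\ell)$ and $\beta=\beta(X)$. Writing $E$ for expectation over genuine pairs, we have $E[1/L]=\beta$.

Let $W=Z(\{X\})$ and $W'=Z'(\{X'\})$ be the posterior weights of the true records. Accept $(z,z')$ if some atoms $x,x'$ satisfy $z(\{x\})\,z'(\{x'\})\,\ell(x,x')>1$. A union bound over atoms and a change of measure give
$$\mathrm{FAR}\le E_{\mathrm{imp}}\frac{\mathbf 1[WW'\ell>1]}{WW'}=E\frac{\mathbf 1[WW'\ell>1]}{WW'\ell}.$$
A genuine pair is rejected only if $WW'\ell\le1$. Since $WW'\le1$,
$$\beta(Z)\le E\min\Big(1,\frac1{WW'L}\Big).\tag{6}$$

Condition on neither record being flagged, which has probability $(1-\alpha)^2$. Mark a heaviest atom of each measure. Let $B$ and $B'$ be the events that $X$ and $X'$ are unmarked. Summing over atoms gives
$$E[1/W]\le m,\qquad E[\mathbf 1_B/W]\le m-1,$$
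and likewise for the second record. Outside $B$ we have $W\ge1/m$.

On $B\cap B'$, use $\min(1,y)\le y^{1/3}$. By Hölder's inequality the contribution to (6) is at most
$$\big(E[\mathbf 1_B/W]\;E[\mathbf 1_{B'}/W']\;E[1/L]\big)^{1/3}\le\big((m-1)^2\beta\big)^{1/3}.$$
Outside $B$, use $\min(1,y)\le\sqrt y$. The contribution is at most $E\sqrt{m/(W'L)}\le m\sqrt\beta$, and the same holds outside $B'$. If either record is flagged, its weight is 1, and the same argument bounds the conditional expectation by $\sqrt{m\beta}$. Averaging over the flags proves the upper bound.

For sharpness, use Section 5.1 with $r_s=1/q$ and $q_s=q$ for $s<m$. Let $q_m=q^4$ and $D=q^2$, with $q\ge m$. By (4) and Lemma 4 with $\lambda=1$,
$$\beta(X)\le\frac{m-1}{q^3}+\frac1{q^4},\qquad\beta^*_\alpha\ge\frac{(m-1)(1-\alpha)^2}q-O(q^{-2}).$$
Given a small $\beta$, take the least $q$ for which the first bound is at most $\beta$. Then $q\sim((m-1)/\beta)^{1/3}$, which gives the limit. ∎

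**Remark 1.** For $\alpha=0$, the same worst case occurs in balanced populations. Give each identity a new attribute $\tilde S$ with $P(\tilde S=s\mid U)=(1+\mathbf 1[S=s]-r_s)/m$. It is uniform, and $Z\perp\tilde S$ if and only if $Z\perp S$. Thus Theorem 1 fails without separation.

## 6 Impossibility of Pair Fairness

By Proposition 1, protection against an adversarial verifier requires a small $\alpha_2$. We first show that this can cost a factor exponential in the dimension, in populations where 0-fairness costs a factor of at most four.

**Theorem 5.** *Consider two Gaussian groups with distinct spectra and $I_1=I_2$. Fix $R$ in the nonempty interval $(J_{12},I_1)$. There are 0-fair representations and verifiers with $\mathrm{FAR}\le e^{-nR}$ and $\mathrm{TAR}\to1$. Every sequence of representations with this performance has $\alpha_2\to1$.*

*Proof.* Accept a raw pair if both labels equal some $s$ and $\ell_s\ge4e^{nR}$. The FAR is at most $e^{-nR}/4$, and the TAR tends to 1. The decoy encoder gives the first claim.

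The measure $\mathcal G-\mathcal G_1\wedge\mathcal G_2$ is nonnegative and has mass $\alpha_2$. Lemma 3 with $J_{12}<J<R$ therefore gives $\mathrm{TAR}\le\alpha_2+e^{-n(R-J)/2}+2e^{-cn}$. ∎

When the spectra are very different, pair fairness leaves almost no ability to verify.

**Theorem 6 (Pair Fairness–Discriminativeness Trade-off).** *For every $\varepsilon>0$ there is a two-group Gaussian population with the following properties. It has a 0-fair representation with $\beta(Z)\le\varepsilon$, and every representation satisfies*
$$\alpha_2(Z)\ge\max\Big\{1-4\beta(Z),\ \tfrac25\big(1-\beta(Z)\big)\Big\}-\varepsilon.$$

*Proof.* Take $n=1$ and $\Sigma_1=\{\rho_1\}$, and let $\Sigma_2$ consist of $d$ copies of $\rho_2$. Choose $\rho_1$ so close to 1 that verification within group 1 has error at most $\varepsilon/4$. We choose $\rho_2$ below, and then $d$ so large that the same holds within group 2. Then $\beta(X)\le\varepsilon/4$, and the decoy encoder gives the first property.

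The idea for the second is that genuine pairs of group 1 can be detected by a bounded number of rectangles, on which genuine pairs of group 2 look independent.

Let $\delta=\varepsilon/3$. Approximate $\ell_1$ within $\delta$ in $L^1(\mathcal X_1^{\otimes2})$ by $\sum_{i,j}T_{ij}\mathbf 1_{C_i}\otimes\mathbf 1_{C_j}$, where $C_1,\dots,C_N$ partition the records of group 1. Given any encoder, put
$$\pi_i(z)=p_1(z)\,P(X\in C_i\mid Z=z,S=1)\in[0,2].$$
Then $p_2=2-\sum_i\pi_i$. The density $\Delta$ of $\mathcal G_1-\mathcal Z_2^{\otimes2}$ is therefore within $\delta$ in $L^1$ of $\Phi(\pi(z),\pi(z'))$, where
$$\Phi(\pi,\pi')=\pi^\top T\pi'-\Big(2-\sum_i\pi_i\Big)\Big(2-\sum_i\pi_i'\Big).$$

Divide $[0,2]^N$ into $Q$ cells so that $\Phi$ varies by at most $\delta$ on each product of two cells. The number $Q$ depends only on $\rho_1$ and $\delta$. Then $\Delta$ is within $2\delta$ in $L^1$ of a function $\Delta'$ that is constant on each of $Q^2$ rectangles. For the event $H=\{\Delta'>0\}$,
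$$d_{TV}(\mathcal G_1,\mathcal Z_2^{\otimes2})=\int\Delta_+\le\mathcal G_1(H)-\mathcal Z_2^{\otimes2}(H)+2\delta.$$

By Mehler's formula, $\|\ell_2-1\|_\infty=\rho_2$ in operator norm. So $\mathcal G_2$ and $\mathcal Z_2^{\otimes2}$ differ by at most $\rho_2$ on any rectangle. Choose $\rho_2\le\delta/Q^2$. Since $\mathcal G_1(H)\le\mathcal G_2(H)+\alpha_2$,
$$d_{TV}(\mathcal G_1,\mathcal Z_2^{\otimes2})\le\alpha_2+\varepsilon.\tag{7}$$

We have $\mathcal G_1\le2\mathcal G$ and $\mathcal Z_2^{\otimes2}\le4\mathcal Z^{\otimes2}$. So $\mathcal G_1\wedge\mathcal Z_2^{\otimes2}$ has mass at most $4\beta(Z)$, and (7) gives the first bound.

Finally, $d_{TV}(\mathcal G,\mathcal G_1)=\alpha_2/2$ and $d_{TV}(\mathcal Z_2^{\otimes2},\mathcal Z^{\otimes2})\le2d_{TV}(\mathcal Z_2,\mathcal Z)\le\alpha_2$. With (7), the triangle inequality gives $1-\beta(Z)\le\frac52\alpha_2+\varepsilon$, which is the second bound. ∎

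The trade-off is tight up to the constants $4$ and $2/5$. Release the 0-fair representation with probability $\sqrt\gamma$, and a blank otherwise. Then $\alpha_2\le\gamma$ and $\beta(Z)\le1-\gamma+\varepsilon$.

## 7 Discussions on Fair Verification

### 7.1 The Cost of Fairness

Table 1 states the results in the binary setting of [1].

**Table 1. Summary of the Results for Two Groups.**

| Requirement | Population | Cost | Reference |
|---|---|---|---|
| 0-fair | Gaussian, equal spectra | FAR $\times\,2$ | Theorem 2 |
| 0-fair | Gaussian, distinct spectra | FAR $\times\,(4-o(1))$ | Theorem 2 |
| $\alpha$-fair | Balanced and separated, worst case | FAR $\times\,(2-\alpha)^2$ | Theorem 3 |
| $\alpha$-fair | Arbitrary, worst case | Error $\sim(1-\alpha)^2\beta^{1/3}$ | Theorem 4 |
| $\alpha_2=0$ | Gaussian, worst case | Verification near chance | Theorem 6 |

Gender is predicted with about 97% balanced accuracy from the baseline face features in [1], so separation is a reasonable idealization there. With equal group sizes, it implies that perfect fairness has an unavoidable cost, of at most a factor of four in FAR. Our upper bounds assume known distributions and an unrestricted verifier. They do not cover the additional cost of finite samples, a small embedding dimension, or cosine scoring.

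### 7.2 Fairness Guarantees for Unknown Tasks

For predictions from one record, greater discriminativeness improves the guarantees of [1]. Theorem 6 shows that the reverse can hold for verification. In its population, every representation that verifies well admits a user whose Disparity of Opportunity is close to 1.

This does not conflict with [1]. The input to a verifier is a pair, and a pair of 0-fair records need not be fair. A data owner who releases several records per person should therefore evaluate the attribute adversary on genuine pairs as well as on single records.

## 8 Conclusion

We have determined the worst-case cost of fair representation for verification. Hiding a balanced attribute that can be read from the record costs at most the square of the number of groups in false accepts. Gaussian groups with distinct spectra pay this in full. In general populations the cost follows a sharp cube-root law, while hiding the attribute from two records can rule out verification altogether. An open question is the best FAR exponent of a pair-fair representation for two given Gaussian spectra. Lemma 3 bounds it by $J_{12}$.
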